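# How Often Weak Noise Fools Spectral Retrieval

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bast and Majumdar decide whether two terms are related from the shape of their curve of relatedness scores. Their algorithm TN asks that the curve stay positive, and their algorithm TS that it be smooth. We ask how likely noise alone is to produce these shapes. Our model has two independent random topics of $m$ terms each, with overlapping generic spectra and delocalized singular vectors, coupled by Gaussian noise of level $\varepsilon\le m^{-16}$. For typical topics, TN relates two terms from different topics with probability $\exp(-(\kappa+o(1))m^{2/3})$. An explicit variational problem gives $\kappa$, as well as the limit shape of a wrongly accepted curve. The upper bound holds for all $\varepsilon\le m^{-5/2}$. For $\varepsilon\le m^{-16}$, TS with a fixed threshold below $1/2$ errs with the much larger probability $\exp(-\Theta(\log^2 m))$, and we find the limit law of the constant.

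**Categories and Subject Descriptors:** H.3.3 [Information Search and Retrieval]: Retrieval Models

**General Terms:** Algorithms, Theory

**Keywords:** Curve of Relatedness Scores, False Positives, Random Matrices, Entropic Repulsion

## 1. INTRODUCTION

Latent semantic indexing [8] projects documents on the top $k$ left singular vectors of the term-document matrix. Its classical analyses [3] [11] fix $k$ and show that the projection withstands noise. Bast and Majumdar [4] instead fix two terms and follow the corresponding entry of the projection as $k$ grows. They derive two tests of relatedness from this curve, TN and TS, which perform almost equally in their experiments.

Both tests rely on unrelated terms having zig-zag curves. Terms from disconnected parts of a collection have an all-zero curve, and a small perturbation keeps that curve small. But both tests ignore scale, so smallness says nothing about their answer. Footnote 5 of [4] notes this for TN, and reports from experiments that a random perturbation very rarely makes the whole curve positive. We know of no proof or estimate.

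One might guess that the curve behaves like a random walk. For a Gaussian matrix with $2m$ rows and at least as many columns, its steps are exchangeable and sum to zero. By the cycle lemma [12], it then stays positive until the last step with probability $1/(2m)$, which is not negligible when all term pairs are tested.

In this paper we show that weak noise between two generic topics behaves very differently. For TN the error probability is $\exp(-(\kappa+o(1))m^{2/3})$, and for TS it is $\exp(-\Theta(\log^2m))$. Section 2 gives the model and the noise levels for which we prove this.

The intuition is as follows. Eigenvalues of different topics do not repel each other. Whenever two nearly collide, the curve gets a spike of random sign, and in natural units about $m/H$ spikes are higher than $H$. To stay positive, the curve can rise as a whole to height $H$, at a cost of order $H^2$ in log-probability, and then turn the remaining $m/H$ spikes upward. The best choice is $H\approx m^{1/3}$. To look smooth, it only has to enlarge its two highest spikes.

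The rise of a Gaussian field conditioned to be positive is known as entropic repulsion [6]; see [9] for recent refinements and [7] for random environments. The closest work is that of Bertacchi and Giacomin [5], who put a free field above a random wall with Gaussian or stretched exponential tails. We borrow from this literature the use of a shift and of positive association for the lower bound. In those works the field rises to a polylogarithmic height and the constant is a capacity. Our spikes have tails of order $1/H$, as is common for resolvents [2]. The height is therefore a power of $m$, and the spikes contribute two thirds of the leading constant.

## 2. UNRELATED TERMS UNDER NOISE

A *topic* is a random $m\times n$ matrix $A_1$, with $m\le n=O(m)$ and a distinguished term (row) $i$. Let $\lambda_1>\dots>\lambda_m$ be the eigenvalues of $A_1A_1^T$, with unit eigenvectors $v_a$. "W.h.p." means with probability tending to 1 as $m\to\infty$.

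DEFINITION 1. *A topic is* generic *if there are a constant $K$ and a probability density $\rho_1$ on $[0,K]$ such that:*

*(a) for each fixed $q$, the joint density of $q$ eigenvalues drawn at random without replacement converges in $L^1$ to $\rho_1^{\otimes q}$, and is bounded on $[1/2,\infty)^q$ uniformly in $m$;*

*(b) w.h.p., $\lambda_2\le K$ and $\lambda_1\le m$;*

*(c) the vector $(|v_a(i)|)_a$ is proportional to a vector of i.i.d. positive variables $\alpha_a$, independent of the eigenvalues. Their law is fixed, has all moments, and satisfies $\mathbb E\alpha_a^2=1$ and $\Pr(\alpha_a\le u)\le Ku$.*

Section 6 shows that Gaussian matrices are generic, and so is a family of nonnegative matrices with unit rows.

Let $A_2$ be an independent generic topic, with term $j$ and corresponding data $\mu_b,w_b,\beta_b,\rho_2$. We assume throughout that the topics *overlap*: both densities have mass below 1, and $\int_1^K\rho_1\rho_2>0$. In $A=\mathrm{diag}(A_1,A_2)$, the terms $i$ and $j$ are completely unrelated in the sense of [4].

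Let $\tilde A=A+\varepsilon E$, where $\varepsilon>0$ and $E$ has independent standard normal entries. If the rows of $A$ have length 1, we also allow the rows of $\tilde A$ to be normalized, as in the first step of TN and TS. Otherwise that step is omitted.

The relatedness score $P_k$ is the $(i,j)$ entry of the projection on the top $k$ left singular vectors of $\tilde A$. The curve runs over those $k$ whose singular value is at least 1. TN accepts the pair if all these scores are positive. TS accepts it if the smoothness
$$s=\frac{\max_k P_k-\min_k P_k}{\sum_k|P_k-P_{k-1}|},\qquad P_0=0,$$
is at least a threshold $s_0$. We write $p_{\rm TN}$ and $p_{\rm TS}$ for the probabilities of acceptance over $E$, given the topics. Asymptotic notation for random quantities is meant in probability.

### 2.1 The constant

Let $\Phi$ be the normal distribution function, and put
$$\psi=-\log\Phi,\qquad \Psi=\int_0^\infty\psi,\qquad \omega(t)=2\,\mathbb E\alpha_1\,\mathbb E\beta_1\,\sqrt{2t}\,\rho_1(t)\rho_2(t).$$
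Let $I(x,y)$ be the open interval between $x$ and $y$. For $\phi\in L^2(\rho_1\otimes\rho_2)$ and $t\in[1,K]$, define
$$T\phi(t)=\iint_{t\in I(x,y)}\frac{\sqrt{x+y}}{|x-y|}\,\phi(x,y)\,\rho_1(x)\rho_2(y)\,dx\,dy .$$
Integrating over $t$ shows that $T$ is bounded into $L^1[1,K]$. Its adjoint is $T^*u(x,y)=\frac{\sqrt{x+y}}{|x-y|}\int_{I(x,y)\cap[1,K]}u$. With the convention $0/0=0$, let
$$\kappa=\inf_{\phi\ge0}\left\{\frac12\|\phi\|^2+\Psi\int_1^K\frac{\omega}{T\phi}\right\}.\tag{1}$$

LEMMA 1. *We have $0<\kappa<\infty$, and (1) has a unique minimizer $\phi_*$. The functions $h=T\phi_*$ and $f=\Psi\omega/h^2$ satisfy*
$$T^*f=\phi_*,\qquad \Psi\int_1^K\omega/h=\|\phi_*\|^2=\tfrac23\kappa .$$

PROOF. Let $F(x)=\int_x^K\rho_1$. The function $\phi=F(x)^{-1/3}1\{y<1<x\}$ is square integrable, and $T\phi\ge cF^{2/3}$ for some $c>0$. Since $\omega=O(\rho_1)$ on $[1,K]$, the infimum is finite.

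The second term of (1) is convex, so a minimizing sequence is Cauchy by the parallelogram law. Its limit is a minimizer by Fatou's lemma. It is unique by strict convexity, and nonzero because $\omega\not\equiv0$ on $[1,K]$.

Scaling $\phi_*$ gives the second assertion. Varying $\phi_*$ in a direction $\chi\ge0$ gives $\langle\phi_*,\chi\rangle\ge\int fT\chi$, by monotone convergence. Hence $0\le T^*f\le\phi_*$. Equality follows from $\langle T^*f,\phi_*\rangle=\int fh=\|\phi_*\|^2$. □

### 2.2 The error probabilities

THEOREM 1. *Consider two independent, overlapping, generic topics.*

*(a) If $\varepsilon\le m^{-5/2}$, then $p_{\rm TN}\le\exp(-(\kappa-o(1))m^{2/3})$.*

*(b) If $\varepsilon\le m^{-16}$, then $p_{\rm TN}=\exp(-(\kappa+o(1))m^{2/3})$.*

*(c) Let $\varepsilon\le m^{-16}$, and let $k(t)$ count the eigenvalues of $AA^T$ above $t$. If the topics are drawn first and the noise is then conditioned on acceptance by TN, then for every bounded measurable $u$,*
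$$\frac1{\varepsilon m^{1/3}}\int_1^KP_{k(t)}u(t)\,dt\to\int_1^Khu\quad\text{in probability.}$$

THEOREM 2. *For the same topics, let $\varepsilon\le m^{-16}$ and fix $0<s_0<1/2$. With independent standard exponential variables $\xi_1,\xi_2$, we have the limits in distribution*
$$s\log m\Rightarrow\frac14\Big(\frac1{\xi_1}+\frac1{\xi_2}\Big),\qquad
\frac{-\log p_{\rm TS}}{\log^2m}\Rightarrow\frac4\pi\Big(\frac{s_0}{1-2s_0}\Big)^2\Big(\frac1{\xi_1^2}+\frac1{(\xi_1+\xi_2)^2}\Big)^{-1}.$$

*Remark.* To apply at every dimension, Lemma 2 of [4] needs $|\varepsilon E|_F$ to be below the smallest gap between singular values. We will see that this gap is at most $m^{-2+o(1)}$, which forces $\varepsilon\le m^{-3+o(1)}$. In our model, Theorem 1(a) therefore confirms the footnote over that whole range.

## 3. VIEWING THE CURVE AS A SUM OF SPIKES

From now on $C$ denotes constants that may change from line to line. Definition 1 implies that, w.h.p.:

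- all $\alpha_a,\beta_b$ lie between $m^{-2}$ and $m^{o(1)}$;
- each interval of length $1/m$ in $[1/2,\infty)$ contains at most $m^{o(1)}$ eigenvalues, since these counts have bounded moments of every order;
- the eigenvalues in $[1/2,\infty)$ are at least $m^{-3}$ away from each other and from 1, and $|\lambda_1-\mu_1|\ge m^{-1.1}$, by first moments.

By second moments, every bounded measurable $F$ satisfies
$$m^{-2}\sum_{a,b}\alpha_a^2\beta_b^2F(\lambda_a,\mu_b)\to\iint F\rho_1\rho_2 .\tag{2}$$

### 3.1 The effect of the noise

Let $x_1>\dots>x_r$ be the eigenvalues of $AA^T$ above 1, and put $x_{r+1}=1$. *Gap $k$* is the interval $(x_{k+1},x_k)$. Its midpoint is $t_k$, and $\gamma_k=\min(1,x_k-x_{k+1})$. A *link* is a pair $e=(a,b)$, with
$$I_e=I(\lambda_a,\mu_b),\qquad c_e=\frac{\alpha_a\beta_b\sqrt{\lambda_a+\mu_b}}{m\,|\lambda_a-\mu_b|},\qquad y_e=1/c_e .$$
The next lemma says that each link moves the curve by an independent amount over its own interval. Let $\mathcal N$ be the event $\|E\|\le C\sqrt m$, which fails with probability at most $e^{-m}$.

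LEMMA 2. *There are independent standard normal variables $g_e$, independent of the topics, such that w.h.p. the following holds on $\mathcal N$. Put*
$$X(t)=\sum_e c_eg_e1\{t\in I_e\}.$$
*There is a factor $\theta=1+o(1)$, not depending on $k$, such that whenever $\varepsilon\sqrt m\,t_k/\gamma_k=o(1)$, exactly $k$ eigenvalues of $\tilde A\tilde A^T$ exceed $t_k$, and*
$$|P_k/(\theta\varepsilon)-X(t_k)|\le m^{o(1)}\varepsilon\,t_k^3\,(m/\gamma_k+\gamma_k^{-2}).$$

PROOF. Write $\tilde A=D(A+\varepsilon E)$, where $D^{-2}=I+\Theta$ is diagonal and $\|\Theta\|\le C\varepsilon\sqrt m$. Then
$$z-\tilde A\tilde A^T=D(z-AA^T-\Delta)D,\qquad \Delta=\varepsilon(AE^T+EA^T)+\varepsilon^2EE^T-z\Theta .$$
Let $z$ run along the rectangle with corners $-1\pm\mathrm i$ and $t_k\pm\mathrm i$. Its distance $d$ from the spectrum of $AA^T$ is at least $\max(\gamma_k/2,|\mathrm{Im}\,z|)$ on the right side, at least 1 elsewhere, and at most $Ct_k$.

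Let $G=(z-AA^T)^{-1}$. Since $\||G|^{1/2}A\|^2\le1+|z|/d$, we have
$$\big\||G|^{1/2}\Delta|G|^{1/2}\big\|\le C\varepsilon\sqrt m\,t_k/d=o(1).$$
So no eigenvalue crosses the contour as the noise level grows from 0 to $\varepsilon$. As $i\ne j$, the score $P_k$ is the contour integral of $-(z-\tilde A\tilde A^T)^{-1}_{ij}/(2\pi\mathrm i)$.

Summing over intervals of length $1/m$ gives $|G|_{ii},|G|_{jj}\le m^{o(1)}(1+1/(md))$. Also $G_{ij}=(G\Theta G)_{ij}=0$, because $G$ is block diagonal. The Neumann series therefore gives
$$(z-AA^T-\Delta)^{-1}_{ij}=\varepsilon\big(G(AE^T+EA^T)G\big)_{ij}+O\big(m^{o(1)}\varepsilon^2t_k^2(md^{-2}+d^{-3})\big).$$
The error integrates to $\varepsilon$ times the stated bound. The main term contributes
$$\varepsilon\sum_{e:\,t_k\in I_e}\frac{v_a(i)w_b(j)}{|\lambda_a-\mu_b|}\;v_a^T(AE^T+EA^T)w_b .$$
If $v_a',w_b'$ are the right singular vectors, the last factor is $\sqrt{\lambda_a}\,w_b^TEv_a'+\sqrt{\mu_b}\,v_a^TEw_b'$. These are independent centered normal variables of variance $\lambda_a+\mu_b$. Normalize them, absorb the signs, and take $\theta=m/(|\alpha||\beta|D_{ii}D_{jj})$. □

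For $\varepsilon\le m^{-16}$ the error is below $m^{-6}$ for all $k\le r$. The curve then has exactly $r$ points, since singular values move by at most $\|\tilde A-A\|\le C\varepsilon m$.

### 3.2 Near collisions

Fix a scale $m^{-2}\le\delta=o(1/m)$.

DEFINITION 2. *A link is* close *if $\lambda_a\in[1,K]$ and $|I_e|\le\delta$. A close link is* crowded *if a third eigenvalue lies within $2\delta$ of $\lambda_a$, and* isolated *otherwise. A link is* far *if $|I_e|>\delta$ and $I_e$ meets $[1,K]$.*

W.h.p. no eigenvalue is within $\delta$ of 1 or $K$. The only other link that can then matter is $(1,1)$, when $\lambda_1,\mu_1>K$. It covers only gap 1 and has $c_e\le m^{0.6+o(1)}$. An isolated link covers exactly one gap, which no other close link covers, and distinct isolated links share no eigenvalue.

LEMMA 3. *(a) W.h.p., for every $t\ge1$, the far links covering $t$ have $\sum c_e^2\le m^{o(1)}(m\delta)^{-2}$. Also $\mathbb E\sum_{\rm far}c_e^2\le C/\delta$.*

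*(b) Given the first spectrum and an index $a$, the numbers $y_e$ of the close links $(a,b)$ have intensity at most $C$. The numbers $y_e$ of all crowded links have intensity at most $Cm^2\delta$.*

*(c) Consider the points $(\lambda_a,y_e)$ of the isolated links. Their $q$th factorial moment density, divided by $m^q$, is bounded. It converges to $\omega^{\otimes q}$ in $L^1([1,K]^q)$, uniformly over any range $y_1,\dots,y_q\le o(m\delta)$.*

PROOF. (a) Far links of length at least $1/2$ have $c_e^2\le C\alpha_a^2\beta_b^2/m^2$. The others have both ends in $[1/2,K+1]$. Cut the line on both sides of $t$ into intervals of length $1/m$. This bounds their contribution by
$$m^{o(1)}\Big((m\delta)^{-2}+\sum_{p,p'\ge0,\ 1\le p+p'\le m}(p+p')^{-2}\Big).$$
The expectation is at most $C+C\int_\delta^1u^{-2}du$.

(b) Fix $\lambda_a=t$, $\alpha_a$ and $\beta_b$. On each side of $t$, a close link has
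$$|d\mu_b/dy_e|=(1+O(\delta))\,\alpha_a\beta_b\sqrt{2t}/m .$$
Now use the bounded densities of Definition 1(a). Requiring a third eigenvalue within $2\delta$ adds a factor $O(m\delta)$.

(c) First count $q$-tuples of close links with disjoint indices, using the same change of variables. The two sides of $t$ give the factor 2 in $\omega$. In the stated range, the condition $|I_e|\le\delta$ excludes only values of $\alpha_a\beta_b$ that tend to infinity. Convergence follows from Definition 1(a), because composition with a map that is $C^1$-close to the identity is continuous in $L^1$.

If a member of the tuple is crowded, there are two cases. The third eigenvalue may be new, which adds a factor $O(m\delta)$. Otherwise two of the $\lambda$-coordinates are within $3\delta$, which confines them to a set of measure $O(\delta)$. □

By (c) with $q=1,2$ and Chebyshev's inequality,
$$\sum_{\rm isolated}F(\lambda_a,y_e)=m\iint F(t,y)\,\omega(t)\,dt\,dy+o(N).\tag{3}$$
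Here $F$ may depend on $m$. It must vanish outside a range $y\le o(m\delta)$ and satisfy $|F(t,y)|\le\bar F(y)$, with $N=m\int\bar F$ and $m\int\bar F^2=o(N^2)$.

## 4. ALGORITHM TN

In this section $L=m^{1/3}$ and $\delta=m^{-1.05}$. We use (3) with $\bar F(y)=Ce^{-(Ly)^2/C}$. Then $N$ is of order $m/L=L^2$, and the range $y>m^{-0.1}$ contributes $o(1)$. We write $X^{\rm far}$ for the part of $X$ that comes from far links.

### 4.1 The upper bound

We prove slightly more than Theorem 1(a), which is the case $u=0$ of the next lemma.

LEMMA 4. *Let $\varepsilon\le m^{-5/2}$, let $u$ be bounded, and put $U=\int_1^KX^{\rm far}u$. Given the topics,*
$$\mathbb E\big[1_{\mathcal N}1\{\text{TN accepts}\}e^{LU}\big]\le\exp\Big(L^2\Big(-\kappa+\int hu+\tfrac12\|T^*u\|^2+o(1)\Big)\Big).$$

PROOF. Fix a large $R$, and let $B=\{t\in[1,K]:1/R\le h(t)\le R\}$. Call an isolated link *selected* if
$$\lambda_a\in B,\qquad z_e:=Lh(\lambda_a)y_e\le R,\qquad |I_e|\ge m^{-4/3}/\log m .$$
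The last condition removes only $O(L^2/\log m)$ links in expectation.

Let $Y_e$ be the value of $X^{\rm far}$ on $I_e$. On selected gaps the error in Lemma 2 is at most $m^{1/6+o(1)}$. So acceptance on $\mathcal N$ implies $c_eg_e+Y_e>-m^{1/4}$ for all selected $e$. Given the far variables, this has probability $\exp(-\sum_e\psi(y_e(Y_e+m^{1/4})))$.

The function $\psi$ is convex and decreasing. Bound it below by its tangent at $z_e$, and integrate over the far variables. With $\tau_e=|\psi'(z_e)|y_e\le C/L$, the logarithm of our expectation is at most
$$-\sum_e\big(\psi(z_e)+z_e|\psi'(z_e)|\big)+m^{1/4}\sum_e\tau_e+\frac12\sum_{e'\ \rm far}c_{e'}^2\Big(\tau(I_{e'})+L\int_{I_{e'}}u\Big)^2 .\tag{4}$$
Here $\tau(I)$ is the sum of $\tau_e$ over the selected links inside $I$, and $u=0$ outside $[1,K]$.

By (3), the first sum is $L^2\big(\int_0^R(\psi+z|\psi'|)\int_B\omega/h+o(1)\big)$. Likewise,
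$$\frac{\tau(I)}L\to\int_If_R,\qquad f_R=1_B\,\frac{\omega}{h^2}\int_0^Rz|\psi'(z)|\,dz,$$
uniformly over intervals, by monotonicity. In particular the second term of (4) is $o(L^2)$.

Fix a small $\eta$. By (2), the links with $|I_{e'}|\ge\eta$ contribute at most $\frac12L^2(\|T^*(f_R+u)\|^2+o(1))$ to (4).

For a shorter link, $\tau(I_{e'})\le C(2+n_{e'})/L$, where $n_{e'}$ counts the selected links inside it that share no index with it. Selected links have disjoint indices and length at most $Cm^{-4/3}\alpha_a\beta_b$. So Definition 1(a) with $q\le3$ bounds the expected contribution of the shorter links by
$$CL^{-2}\int_\delta^\eta\frac{1+L^2x+L^4x^2}{x^2}\,dx\le\frac{C}{L^2\delta}+C\eta L^2=(C\eta+o(1))L^2 .$$

Apply Markov's inequality, and let $\eta\to0$ and then $R\to\infty$. Since $\int_0^\infty z|\psi'|=\Psi$, we have $f_R\uparrow f$, and so $T^*f_R\to\phi_*$. By Lemma 1, the coefficient of $L^2$ tends to $-2\|\phi_*\|^2+\frac12\|\phi_*+T^*u\|^2$, which is the stated value. □

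### 4.2 The lower bound

We now lift the curve with the far links, and forbid the close links from pulling it below zero.

LEMMA 5. *Given the topics, the probability that $X(t_k)\ge1$ for all $m^{0.65}\le k\le r$ is at least $\exp(-(\kappa+o(1))L^2)$.*

PROOF. *The main lift.* Fix a small $\eta$ and a large $R$, and put
$$\phi=\min(\phi_*+\eta,R)\,1\{|x-y|\ge1/R\}\ \text{ on }[0,K]^2,\qquad B=\{t\in[1,K]:T\phi\ge h+1/R\}.$$
As $R\to\infty$, $T\phi$ increases to $h+\eta T1$, and $T1>0$ at $\rho_1$-almost every $t\ge1$. Hence $\rho_1([1,K]\setminus B)\to0$.

On far links put $\pi_e=L\alpha_a\beta_b\phi(\lambda_a,\mu_b)/m$. By (2), $|\pi|\le L(\|\phi_*\|+\eta+o(1))$, and adding $\pi$ to $g$ raises $X(t)$ by $L(T\phi(t)+o(1))$. This is uniform on $[1,K]$, because the rise is a difference of two monotone functions with continuous limits.

*The lift at small dimensions.* Put $\ell_k=\eta L(k/m)^{2/3}$. Choose $\bar x<1$ below which both densities have mass. Let
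$$\pi_e'=C\eta L\,\frac{\alpha_a\beta_b}m\,(m/a)^{1/3}\quad\text{if }\mu_b<\bar x\text{ and }\lambda_a>1 .$$
Define $\pi_e'$ symmetrically with the topics exchanged, and as zero otherwise. Then $|\pi'|\le C\eta L$ w.h.p.

At least half of the top $k$ eigenvalues belong to one topic, say the first. Sum over $2\le a\le k/2$ and $\mu_b<\bar x$, using $c_e\ge\alpha_a\beta_b/(m\sqrt{2K})$ and the strong law of large numbers. For a suitable $C$, this shows that $\pi'$ raises $X(t_k)$ by at least $2\ell_{2k}$ for all $k$ in our range. In that range $\ell_{2k}\ge\eta m^{0.1}$.

*The far links.* Let $\mathcal S$ be the set of far vectors for which $|X^{\rm far}(t_k)|\le m^{0.06}$ for all $k$. It is symmetric, and it has probability at least $1/2$ by Lemma 3(a). Therefore
$$\Pr(g-\pi-\pi'\in\mathcal S)=e^{-|\pi+\pi'|^2/2}\,\mathbb E\big[1_{\mathcal S}\cosh\langle\pi+\pi',g\rangle\big]\ge\tfrac12e^{-L^2(\|\phi_*\|+C\eta)^2/2}.\tag{5}$$

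*The close links.* Independently of this, we require:

1. $c_eg_e\ge-L(h(\lambda_a)+1/(2R))$ for isolated links with $\lambda_a\in B$;
2. $c_eg_e\ge-\ell_a$ for the other isolated links;
3. $c_eg_e\ge-m^{-0.001}\ell_a$ for crowded links.

The close links covering gap $k$ are either one isolated link or at most $m^{o(1)}$ crowded ones. Each has $a\le k+m^{o(1)}\le2k$. The lift $\pi$ compensates for a link of kind 1, and the other kinds remove at most $\ell_{2k}$ in total. On the event in (5), we thus have $X(t_k)\ge\ell_{2k}-m^{0.06}\ge1$.

The requirement $c_eg_e\ge-\ell$ costs $\psi(\ell y_e)$ in log-probability. By (3), kind 1 costs at most $L^2(\Psi\int\omega/h+o(1))$.

Let $J$ be a set of indices determined by the first spectrum. By Lemma 3(b), imposing the bound $-\ell_a$ on all close links with $a\in J$ has conditional expected cost at most
$$C\sum_{a\in J}1/\ell_a\le C\eta^{-1}L^2(|J|/m)^{1/3}.$$
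For kind 2 we have $|J|/m\to\rho_1([1,K]\setminus B)$. For kind 3 with $a\le m^{0.99}$, the same estimate gives $O(m^{0.001-0.01/3}L^2)=o(L^2)$. For $a>m^{0.99}$ we have $\ell_a\ge\eta Lm^{-0.007}$, so the second part of Lemma 3(b) gives $O(m^{0.958}/L)=o(L^2)$.

Apply Markov's inequality, add these costs to that of (5), and let $R\to\infty$ and then $\eta\to0$. □

### 4.3 The probability and the shape

PROOF OF THEOREM 1(b) AND (c). Every gap is covered by a link, and every link has $c_e\ge m^{-5}/\sqrt{2m}$. So each event $X(t_k)>m^{-6}$ has probability at least $1/3$. These events and the event of Lemma 5 are increasing in the independent variables $g_e$. By Harris's inequality, including the first $m^{0.65}$ gaps costs only $o(L^2)$ more. On $\mathcal N$, TN then accepts by Lemma 2. Since $e^{-m}$ is negligible, (b) follows.

For (c), apply Lemma 4 to $\pm\zeta u$ with a small $\zeta>0$. By Markov's inequality, acceptance on $\mathcal N$ together with $|U/L-\int hu|>\eta$ has probability at most
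$$\exp\big(-L^2(\kappa+\zeta\eta-O(\zeta^2)-o(1))\big)=o(p_{\rm TN}).$$
The close links add to $\int Xu$ a centered normal variable of variance at most $m^{-1+o(1)}$. Its absolute value exceeds 1 with probability $o(p_{\rm TN})$. Lemma 2 transfers the conclusion to the scores. □

## 5. ALGORITHM TS

Smoothness is the range of the curve divided by its variation. We show that two spikes determine the range, while the other spikes make the variation almost deterministic.

PROOF OF THEOREM 2. By Lemma 2 we may replace the scores by $X(t_k)$. Take $\delta=1/(m\sqrt{\log m})$, and put $\Omega=\int_1^K\omega$ and $\Gamma=\Omega/\sqrt{2\pi}$.

Call a close link *tall* if $y_e\le\log^2m/m$. There are $O(\log^2m)$ tall links. By Lemma 3(b), (c) and the method of factorial moments, their numbers $my_e$ converge to a Poisson process of rate $\Omega$ on $(0,\infty)$. By Lemma 3(b), their coefficients $c_e$ sum to $O(m\log\log m)$.

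Let $X'$ be $X$ without the tall links, and let $V$ be its variation. Given the topics, $\mathbb EV$ consists of the following parts.

- Isolated links with $\log^2m/m<y_e\le1/\log m$ give $2\sqrt{2/\pi}\sum1/y_e=(4\Gamma+o(1))m\log m$, by (3).
- The other close links give $O(m\sqrt{\log m})$. This follows from Lemma 3(b) for $y_e\le1$, and otherwise from the fact that there are $o(m)$ close links.
- The remaining links give $O(\sqrt{m/\delta})$, by Lemma 3(a) and the Cauchy–Schwarz inequality over the steps of the curve.

Lemma 3 also shows that the links of $X'$ have $\sum c_e^2=O(m^2/\log^2m)$. Hence $\max|X'|=o(m)$ in probability. By Gaussian concentration, outside an event of probability $e^{-\log^3m}$ we have both $\max|X'|=o(m\log m)$ and $V=(4\Gamma+o(1))m\log m$.

Tall links have length at most $m^{-2+o(1)}$. At the smaller scale $\delta=m^{-1.6}$, the expected number of crowded links is $O(m^3\delta^2)=o(1)$, so at that scale all tall links are isolated. By Lemma 3(a) at that scale, the steps of $X'$ at their ends are below $m^{0.7}$, again outside an event of probability $e^{-\log^3m}$. Outside these events,
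$$s=\frac{Z+O(1+\max|X'|)}{2Z'+(4\Gamma+o(1))m\log m},\tag{6}$$
where $Z=\max(c_eg_e)^++\max(c_eg_e)^-$ and $Z'=\sum c_e|g_e|\ge Z$, both taken over tall links.

The points $c_eg_e/m$ converge, away from zero, to a Poisson process with mean $\Gamma/x$ on each of $(x,\infty)$ and $(-\infty,-x)$. Links with $my_e>R$ do not disturb this limit, because $\int_R^\infty\Pr(|g_e|>xv)\,dv\to0$ as $R\to\infty$. So $Z/m\Rightarrow\Gamma(1/\xi_1+1/\xi_2)$. Since $Z'=o(m\log m)$ in probability, the first limit follows.

For the second, put $H=4\Gamma m\log m\cdot s_0/(1-2s_0)$, and let $c\ge c'$ be the two largest tall coefficients. By (6), acceptance needs $Z\ge(1-o(1))H$. Now $Z$ is a maximum of $O(\log^4m)$ centered normal variables of variance at most $c^2+c'^2$.

Conversely, fix $\eta>0$. Acceptance follows if the variables of these two links satisfy
$$g\ge\frac{(1+\eta)Hc}{c^2+c'^2},\qquad g'\le-\frac{(1+\eta)Hc'}{c^2+c'^2},$$
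and the rest of $Z'$ has its typical size. Together, these bounds give
$$-\log p_{\rm TS}=(1+o(1))\frac{H^2}{2(c^2+c'^2)}.$$
Finally, $(c,c')/m\Rightarrow(\Omega/\xi_1,\Omega/(\xi_1+\xi_2))$. □

## 6. TWO KINDS OF GENERIC TOPICS

### 6.1 Nonnegative topics with unit rows

Let $m$ be a power of 2, and let $H_1=(1,\dots,1)^T,H_2,\dots,H_m$ be the columns of the Sylvester–Hadamard matrix. Draw weights $d_2,\dots,d_m$ independently from a bounded density $\rho$ on $[0,K]$ that has mean below $1/2$ and some mass above 1. Condition on their sum being at most $m/2$, which holds w.h.p., and put $d_1=m-\sum_{a\ge2}d_a$. The documents are
$$\sqrt{d_a/(2m)}\,(H_1\pm H_a)\quad(a\ge2),\qquad\text{and}\qquad\sqrt{(2d_1-m)/m}\;H_1 .$$

They are nonnegative, and $A_1A_1^T=\sum_ad_aH_aH_a^T/m$ has unit diagonal. The eigenvalues are the $d_a$, and $\alpha_a=1$. Any $q<m$ of the $d_a$ have a bounded joint density, and a random sample contains $d_1$ with probability $q/m$. So this topic is generic, and two independent copies overlap. For them our theorems apply to TN and TS with the row normalization included.

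### 6.2 Gaussian topics

LEMMA 6. *Let $m$ be even, and let $n/m$ tend to a limit in $(1,\infty)$. A matrix with independent $N(0,1/n)$ entries is generic, with the Marchenko–Pastur density. Two independent such topics overlap.*

PROOF. The norm is bounded w.h.p., and the eigenvectors are Haar distributed and independent of the eigenvalues. This gives (b) and (c). The density is positive around 1, which gives overlap.

For (a), put $\nu=n-m$ and use the variable $s$ given by $x=e^s=n\lambda$. The Laguerre functions
$$\varphi_k(s)=\sqrt{k!/(k+\nu)!}\;x^{(\nu+1)/2}e^{-x/2}L_k^\nu(x)$$
are orthonormal in $ds$. They satisfy $\varphi_k'=b_{k+1}\varphi_{k+1}-b_k\varphi_{k-1}$, with $b_k=\frac12\sqrt{k(k+\nu)}$.

Let $\sigma=\frac12\mathrm{sgn}$, $\hat\varphi_k=\sigma*\varphi_k$, and $M_{kl}=\int\varphi_k\hat\varphi_l$ for $0\le k,l<m$. Put
$$Q(s,t)=-\sum_{k,l}\hat\varphi_k(s)(M^{-1})_{kl}\hat\varphi_l(t),\qquad S=\partial_sQ .$$
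By [13], the square of the $q$-point correlation function is the determinant of the $2q\times2q$ matrix with blocks
$$\begin{pmatrix}S(s,t)&-\partial_tS(s,t)\\Q(s,t)-\sigma(s-t)&S(t,s)\end{pmatrix},\tag{7}$$
where $s$ and $t$ run over the $q$ points. We estimate these entries.

*The lower left entry is bounded.* Integrate $\det[\varphi_k(z_l)]\,\mathrm{Pf}[\sigma(z_l-z_{l'})]$ over $z_1,\dots,z_m$. The integrand has constant sign, and the integral is $m!\,\mathrm{Pf}M$. Now add two fixed points $s,t$ to the Pfaffian. This halves the absolute value of the integrand. By the Schur complement formula, it multiplies the integral by $\sigma(s-t)-Q(s,t)$. Hence $|Q-\sigma|\le1/2$.

*A formula for $S$.* Let $\mathcal K(s,t)=\sum_{k<m}\varphi_k(s)\varphi_k(t)$. As in [1],
$$S(s,t)=\mathcal K(s,t)-b_m\varphi_{m-1}(s)\hat\varphi_m(t).\tag{8}$$
To check this, note that $S=\sum_k\varphi_k(s)\chi_k(t)$, where $(\chi_k)$ is the basis dual to $(\varphi_k)$ within the span of $\hat\varphi_0,\dots,\hat\varphi_{m-1}$. The functions supplied by (8) lie in that span, because $\varphi_k=b_{k+1}\hat\varphi_{k+1}-b_k\hat\varphi_{k-1}$.

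It remains to see that $\hat\varphi_m$ is orthogonal to $\varphi_0,\dots,\varphi_{m-1}$, or equivalently to the derivatives $\varphi_0^{(l)}$ with $l<m$. For $l\ge1$, integrate by parts. For $l=0$, note that $\varphi_m$ is a combination of even derivatives of $\varphi_0$, and that each of these is orthogonal to $\hat\varphi_0$.

*The last term of (8) is $O(m^{11/12})$.* Iterating the recurrence gives
$$b_m\hat\varphi_m=\sum_{k<m\text{ odd}}a_k\varphi_k+a_1b_1\hat\varphi_0,\qquad a_k=\prod_{k<l<m,\ l\text{ odd}}b_l/b_{l-1}.$$
Since $b_l/b_{l-1}$ decreases, $a_k^2\le b_m/b_k\le C\sqrt{m/k}$. The sum thus has $L^2$ norm $O(\sqrt m)$. Its derivative $b_m\varphi_m-a_1b_1\varphi_0$ has $L^2$ norm $O(m)$, so the sum is uniformly $O(m^{3/4})$. The same holds for $a_1b_1\hat\varphi_0$, since $\|\varphi_0\|_1=O(1)$ by Stirling's formula.

We also need the known bound $\varphi_{m-1}=O(m^{1/6})$ (compare [10]), and include a proof. The function $u=\varphi_{m-1}/\sqrt x$ solves $u''+pu=0$ in the variable $s$. Here $p=(x-x_-)(x_+-x)/4$, with $x_-$ and $x_+-x_-$ of order $m$.

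Put $W=pu^2+u'^2$, so that $W'=p'u^2$. Then $W$ rises and falls with $p$, and $W\le Cm$ because $\int xu^2ds=1$. With $\zeta=p'p^{-3/2}/2$ we have
$$(W/\sqrt p+\zeta uu')'=\zeta'uu',\qquad |uu'|\le W/(2\sqrt p).$$
Between the zeros of $p$, at distance at least $Cm^{-2/3}$ from them, $|\zeta|\le1$ and $\zeta$ has bounded variation. Gronwall's inequality, started at the maximum of $p$, gives $W\le C\sqrt p$ there, and so $|u|\le Cm^{-1/3}$. On the two remaining pieces $u'^2\le W\le Cm^{2/3}$, which extends the bound up to the zeros. Beyond them $u^2$ is convex and decays, and beyond $2x_+$ the same holds for $\varphi_{m-1}^2$ as a function of $x$. The bound follows.

*Conclusion.* Since $\frac d{ds}\mathcal K(s,s)=2b_m\varphi_{m-1}\varphi_m$, the function $\mathcal K(s,s)/m$ is bounded and has bounded variation. By the Marchenko–Pastur theorem and Helly's theorem, after a shift by $\log n$ it converges locally in $L^1$ to the limit density of $\log\lambda$.

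Moreover, $\mathcal K$ has supremum $O(m)$ and $L^2$ norm $\sqrt m$. The function
$$\partial_tS=\sum_{1\le k<m}b_k\big(\varphi_{k-1}(s)\varphi_k(t)-\varphi_k(s)\varphi_{k-1}(t)\big)$$
vanishes for $s=t$, and has supremum $O(m^2)$ and $L^2$ norm $O(m^{3/2})$.

Divide the first row and the second column of each block (7) by $m$. All entries are then bounded. The upper right entries tend to zero locally in measure, and so do the entries $S(s,t)/m$ at distinct points. The joint densities are therefore bounded, and converge locally in measure to the product density. Scheffé's lemma gives $L^1$ convergence, and returning to the variable $\lambda$ gives (a). □

## 7. CONCLUSIONS AND OUTLOOK

For generic overlapping topics under very weak Gaussian noise, near collisions between the two spectra govern the curve of an unrelated pair. Fooling TN requires lifting the whole curve and controlling about $m^{2/3}$ spikes, while fooling TS requires only two. Although the tests agree in the experiments of [4], in this model TN is far more reliable on unrelated pairs.

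Our results are asymptotic, and we have not tested them on real collections. For $m^{-16}<\varepsilon\le m^{-5/2}$ we have proved only the upper bound for TN. For larger noise, the coupling eventually pushes colliding eigenvalues apart and caps the spikes. It remains open how the probability passes from $\exp(-\kappa m^{2/3})$ to the polynomial size found for pure noise, and what happens when the noise is sparse and nonnegative.
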